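# Splicing RLSVI Particles: Explicit Action Sampling Probabilities over Long Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation needs the action sampling probabilities (ASPs) of the algorithm that collected the data, and Randomized Least Squares Value Iteration (RLSVI) does not supply them. The algorithm RLSVI-IS of Xu, Yan and Murphy obtains explicit ASPs from $M$ Monte Carlo particles. Its guarantee on the squared distance to the ASPs of RLSVI can be as large as $|\mathcal A|^H/M$, where $\mathcal A$ is the action set and $H$ the horizon. We compute this distance exactly and show that the exponential growth occurs even with a single state.

We then give a new weighting of the same particles, RLSVI-SP (Spliced Particles). It has exactly the trajectory law of RLSVI, and its ASP distance is never larger than that of RLSVI-IS. For fixed $k$, its distance summed over an episode is $\tilde O(H|\mathcal A|(1+\rho)^{2k}/M)$. Here $k$ is at most the feature dimension, and $\rho$ is a signal-to-noise ratio that is polynomially bounded on every dataset for tabular and for clipped RLSVI. The logarithm of the resulting particle count is of optimal order in the worst case, up to an additive $\log H$. If one-way functions exist, no algorithm is polynomial in the horizon and the dimension jointly.

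## 1 Introduction

Data collected by an online reinforcement learning algorithm are often reused to evaluate other policies, for example after a mobile health trial. Importance sampling estimators do this by dividing by the probability with which each logged action was chosen, given the history. For RLSVI (Osband et al., 2016) these probabilities are hard to obtain. RLSVI draws its parameters backward in time and acts forward in time, so each action carries information about the parameters behind all later actions.

Xu, Yan and Murphy, henceforth XYM, address this with RLSVI-IS. It draws $M$ independent copies of the RLSVI parameters, discards each copy once it disagrees with an action taken, and samples actions according to the votes of the rest. Their Theorem 1 bounds the expected squared ASP distance at step $h$ by

$$O\Big(\inf_{\delta}\{\delta+N_h(\delta)/M\}\Big),\tag{1}$$

where $N_h(\delta)$ counts likely action sequences and can be of order $|\mathcal A|^h$. We know of no later improvement of (1). Work on ensemble sampling (Lu & Van Roy, 2017; Qin et al., 2022; Janz et al., 2026) and on Thompson sampling propensities (Jeunen, 2025) concerns bandits, where no particles are lost within an episode.

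Our approach is to cut particles and reconnect the pieces. Recombining samples under conditional independence is the idea behind AND/OR importance sampling (Gogate & Dechter, 2008) and product-form estimators (Kuntz et al., 2022). It does not apply directly, since RLSVI particles are continuous and never meet. Stochastic meshes (Broadie & Glasserman, 2004) and backward particle smoothers recombine continuous particles, but the standard long-horizon bounds for smoothers assume strong mixing (Douc et al., 2011), which Gaussian kernels do not satisfy.

We therefore attach discrete labels to each particle and cut at the labels. This follows the spirit of retrospective regeneration (Mykland et al., 1995). Discrete variables that make two continuous ones conditionally independent are also studied as exact common information (Kumar et al., 2014; Li & El Gamal, 2017).

**Our contribution.**

- We introduce RLSVI-SP. For every $M$ it has the same trajectory law as RLSVI, and hence the same regret. At every step and on every dataset, its ASP distance is at most that of RLSVI-IS, for which we give an exact formula.
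- We bound its total ASP distance without counting action sequences. For tabular or clipped RLSVI in fixed dimension, the number of particles needed falls from exponential to polynomial in $H$.
- We show that the remaining exponential dependence on dimension is necessary. This is unconditional for finite-state samplers. Assuming one-way functions, no algorithm at all has polynomial cost.

## 2 Problem Formulation

Consider an episodic MDP with state space $\mathcal S$, finite action set $\mathcal A$, horizon $H$, a fixed initial state, and reward functions with values in $[0,1]$. We study one episode. All probabilities are conditional on an arbitrary dataset $(s_{j,h},a_{j,h},r_{j,h},s_{j,h+1})_{j\le n,\,h\le H}$ of $n$ earlier episodes. The history within the episode is $\tau_h=(S_1,A_1,\dots,A_{h-1},S_h)$. We write $x_\pm=\max(\pm x,0)$ and $[M]=\{1,\dots,M\}$, and $\|\cdot\|$ is the Euclidean norm.

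### 2.1 Randomized Least Squares Value Iteration

Fix features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ and parameters $\lambda,\sigma>0$. Let $X_h$ have rows $\phi(s_{j,h},a_{j,h})$, and put

$$\Sigma_h=(\sigma^{-2}X_h^\top X_h+\lambda I)^{-1},\qquad \mu_h(\theta)=\sigma^{-2}\Sigma_hX_h^\top\big(r_{j,h}+V(s_{j,h+1},\theta)\big)_{j\le n},$$

where $V(s,\theta)=\max_a\langle\phi(s,a),\theta\rangle$. Starting from $\theta_{H+1}=0$, RLSVI draws $\theta_H,\dots,\theta_1$ by

$$\Sigma_h^{-1/2}\theta_h=U_h+\xi_h,\qquad U_h=\Sigma_h^{-1/2}\mu_h(\theta_{h+1}),\tag{2}$$

with independent $\xi_h\sim\mathcal N(0,I_d)$. It then plays $A_h=a(\theta_h,S_h)$, where $a(\theta,s)$ maximizes $\langle\phi(s,\cdot),\theta\rangle$ and ties go to the first action. Our upper bounds also cover *clipped* RLSVI, in which $V$ is clipped to $[0,H]$.

**Action sampling probabilities.** The implicit ASP of RLSVI is $p_h=\mathbb P(A_h=\cdot\mid\tau_h)$. A *sampler* draws and records a seed $Z$ before the episode. At step $h$ it computes a distribution $\hat p_h$ from $(Z,\tau_h)$ and draws $A_h\sim\hat p_h$. Its ASP distance is

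$$e_h=\mathbb E\|\hat p_h-p_h\|^2,$$

where the expectation is over the seed and the trajectory that the sampler generates.

A sampler is *faithful* if its trajectory law, averaged over $Z$, is that of RLSVI. In that case $\mathbb E[\hat p_h\mid\tau_h]=p_h$. With a fresh seed in each episode, the whole learning process of a faithful sampler has the same law as that of RLSVI.

**RLSVI-IS.** Call a parameter sequence *consistent* with $\tau_h$ if $a(\theta_t,S_t)=A_t$ for all $t<h$. The seed of RLSVI-IS consists of $M$ independent draws from (2). Its ASP is the empirical law of the greedy action among the consistent draws.

In (1), $N_h(\delta)$ is the smallest size of a subset of $\mathcal A^h$ that, with probability at least $1-\delta$ over $\theta$, contains $(a(\theta_t,s_t))_{t\le h}$ for every state sequence. Appendix A comments on this definition.

## 3 RLSVI-SP

We construct a discrete label $W_h$ that makes $\theta_h$ and $\theta_{h+1}$ exactly conditionally independent. Two particles with the same label can then exchange their continuations.

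**Construction of the labels.** For $h<H$, the vector $U_h$ lies in a fixed translate of

$$L_h=\operatorname{span}\Big\{\Sigma_h^{1/2}\sum_{j:\,s_{j,h+1}=s}\phi(s_{j,h},a_{j,h})\;:\;s\in\mathcal S\Big\}.$$

Let $k=\max(1,\max_{h<H}\dim L_h)$, so that $k\le\min(d,|\mathcal S|)$. Fix an orthonormal basis of $L_h$. Let $u$ and $x$ be the coordinate vectors of the projections of $U_h$ and $\Sigma_h^{-1/2}\theta_h$ onto $L_h$. Independently for each coordinate $l$, set

$$c_l=\lfloor u_l\rfloor,\qquad \bar u_l=u_l-c_l,\qquad v_l=x_l-c_l,$$

$$\nu_l=\operatorname{sign}(v_l)\cdot\operatorname{Poisson}\big(\bar u_l(v_l)_++(1-\bar u_l)(v_l)_-\big).\tag{3}$$

The label is the integer vector $W_h=(c,\nu)$. The end labels $W_0$ and $W_H$ are empty. Write $Y_h=(\theta_h,W_h)$.

**Proposition 1 (Exact splitting).** *The law of $Y_h$ given $Y_1,\dots,Y_{h-1}$ depends only on $W_{h-1}$. Moreover, $\mathbb E[e^{\|\nu\|_1}\mid\theta_{h+1}]\le e^{5k}$.*

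We denote this conditional law by $Q_h(\cdot\mid W_{h-1})$. The algorithm does not need to compute it.

**Algorithm 1** RLSVI-SP in one episode

1. Draw $M$ independent particles $(\theta_h^m)_{h\le H}$ by (2), and their labels $(W_h^m)_{h\le H}$ by (3). These form the seed $Z$.
2. Set $\omega^m=1/M$ for all $m\in[M]$.
3. For $h=1,\dots,H$:
   - Set $\hat p_h(a)=\sum_m\omega^m\mathbb 1\{a(\theta^m_h,S_h)=a\}$. Draw $A_h\sim\hat p_h$ and observe $S_{h+1}$.
   - Replace each $\omega^m$ by $\omega^m\mathbb 1\{a(\theta_h^m,S_h)=A_h\}/\hat p_h(A_h)$.
   - Within each class of particles sharing a label $W_h^m$, replace the weights by their average.

Without the last line, this is RLSVI-IS. The averaging returns discarded particles to use. Once the labels are drawn and grouped, it costs $O(M)$ operations per step.

## 4 ASPs Distance Analysis

The bound depends on how much the mean in (2) varies relative to the unit noise. Define

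$$\rho=\inf\big\{t>0:\ \mathbb E\exp(\|U_h-\mathbb EU_h\|^2/t^2)\le e^k\ \text{ for all }h\big\}.$$

Let $q_h=q_h(\tau_h)$ be the probability that a fresh RLSVI draw is consistent with $\tau_h$. Let $\pi_h$ be the probability mass function of $(W_{h-1},W_h)$ for one particle.

**Theorem 1.** *The following hold for every MDP, feature map, dataset, $M\ge1$ and $h\le H$.*

*(a) RLSVI-SP and RLSVI-IS are faithful.*

*(b) Their ASP distances satisfy*

$$e_h^{\rm SP}\le e_h^{\rm IS}=\mathbb E\Big[(1-\|p_h\|^2)\,\frac{1-(1-q_h)^M}{Mq_h}\Big]\le\inf_\delta\Big\{\delta+\frac{N_h(\delta)}M\Big\}.$$

*(c) For RLSVI-SP,*

$$\begin{aligned}\sum_{t\le h}e_t^{\rm SP}\le\sum_{t\le h}\mathbb E\,\mathrm{KL}(\hat p_t\|p_t)&\le\sum_{t\le h}\mathbb E\log\Big(1+\frac{|\mathcal A|}{M\pi_t(W_{t-1},W_t)}\Big)\\&\le\frac{h|\mathcal A|}{M}\Big[50(1+\rho)\Big(6+\frac{\log M}{k}\Big)^{3/2}\Big]^{2k}.\end{aligned}$$

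Part (b) retains the guarantee (1). Part (c) says that the particles need only cover pairs of adjacent labels, whereas (1) asks them to cover whole action sequences.

For fixed $k$, the total distance is at most $\varepsilon\in(0,1)$ with $M=\tilde O(H|\mathcal A|(1+\rho)^{2k}/\varepsilon)$ particles. For general $k$, the inequality $(6+x)^{3/2}\le Ce^{x/4}$ bounds the last line of (c) by $h|\mathcal A|(50C(1+\rho))^{2k}/\sqrt M$. It therefore suffices to take

$$\log M=O\big(k\log(2+\rho)+\log(H|\mathcal A|/\varepsilon)\big).\tag{4}$$

The next result controls $\rho$ without coverage or mixing assumptions.

**Proposition 2 (Size of $\rho$).** *For clipped RLSVI with any features, $\rho\le H\sqrt n/\sigma$. For RLSVI with $\|\phi\|\le1$,*

$$\rho\le\frac{2\max(1,\kappa)^H}{\sigma}\sqrt{\frac{nH}{\lambda}},\qquad\kappa=\max_{h,j,a}\|\sigma^{-2}X_h\Sigma_h\phi(s_{j,h},a)\|_1.$$

*One-hot features, as in tabular RLSVI or state aggregation, always have $\kappa\le1$.*

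**An exponential separation.** Take one state, two actions with equal rewards, one-hot features and $\lambda=\sigma=1$. Suppose the two actions were logged equally often at each step. The difference between their sampled values is then pure noise, so $p_h=(\frac12,\frac12)$ and $q_h=2^{1-h}$. Part (b) and Jensen's inequality give

$$e_H^{\rm IS}=\tfrac12\,\mathbb E\frac1{1+\mathrm{Bin}(M-1,2^{1-H})}\ge\frac14\qquad\text{whenever }M\le2^{H-1}.\tag{5}$$

No sharper analysis of RLSVI-IS can therefore remove the exponential. Here $k=1$, so RLSVI-SP has total distance at most $\varepsilon$ with $\tilde O((1+n)H^2/\varepsilon)$ particles.

## 5 Lower Bounds

We say that a sampler has *$M$ states* if, given $Z$, its trajectory law can be generated with a memory $J_h\in[M]$, where $(A_h,J_{h+1})$ is drawn from a law depending only on $(Z,h,J_h,S_h)$. The seed and the computation are unrestricted. RLSVI-IS and RLSVI-SP have $M$ states (Appendix B.2), as does any Markov discretization of the parameters with $M$ points per step.

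**Theorem 2.** *Let $q,b\ge1$ be integers, $m=qb$, $d\ge2q$ and $H\ge2m+2$. There are a two-action MDP, features with $\|\phi\|\le1$, and a dataset with $\rho\le2^{b+11}\sqrt m$ on which every faithful sampler with $M\le2^{m/2}$ states has $\sum_he_h\ge m/12$.*

Let $M^*(d,H,R)$ be the least $M$ such that every two-action instance with dimension $d$, horizon $H$ and $\rho\le R$ admits a faithful $M$-state sampler with $\sum_he_h\le1/20$.

**Corollary 1.** *There are absolute constants $c,C>0$ such that, for $d\ge2$, $H\ge4$ and $R\ge Cd$,*

$$c\min\{H,\ d\log R\}\le\log M^*(d,H,R)\le C\min\{H,\ d\log R+\log H\}.$$

*RLSVI-SP attains the upper bound.*

The last result applies to all samplers, faithful or not. It rests on the familiar gap between generating a distribution and evaluating its probabilities (compare Kearns et al., 1994).

**Theorem 3.** *If one-way functions exist, no sampler achieves $\sum_he_h\le\varepsilon$ on all finite instances in time polynomial in the input length, $\rho$ and $1/\varepsilon$. This holds even if the input includes the whole MDP.*

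The instances in both theorems have zero rewards, so their optimal Q-functions are linear in the features.

## 6 Discussion

The exponential cost of RLSVI-IS comes from discarding a whole particle after one disagreement. Splicing removes this cost when $k$ is fixed and $\rho$ is polynomial, and it never increases the ASP distance. Faithfulness also settles the question of XYM about regret: approximating the ASPs by either algorithm has no effect on it.

The constants in the last line of Theorem 1(c) are large, and we have run no experiments. For moderate $k$ and $M$, labels may seldom coincide, in which case RLSVI-SP behaves like RLSVI-IS. The lower bounds use worst-case datasets for unclipped RLSVI, and they match only up to constants in the exponent. Whether datasets typical of clinical trials allow a polynomial dependence on dimension remains open.

## References

M. Broadie and P. Glasserman. A stochastic mesh method for pricing high-dimensional American options. *Journal of Computational Finance*, 2004.

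R. Douc, A. Garivier, E. Moulines, and J. Olsson. Sequential Monte Carlo smoothing for general state space hidden Markov models. *Annals of Applied Probability*, 2011.

V. Gogate and R. Dechter. AND/OR importance sampling. *UAI*, 2008.

D. Janz, A. Akhavan, and C. Szepesvári. Sharp analysis of linear ensemble sampling. arXiv:2602.08026, 2026.

O. Jeunen. Counterfactual inference under Thompson sampling. arXiv:2504.08773, 2025.

M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, and L. Sellie. On the learnability of discrete distributions. *STOC*, 1994.

G. R. Kumar, C. T. Li, and A. El Gamal. Exact common information. arXiv:1402.0062, 2014.

J. Kuntz, F. R. Crucinio, and A. M. Johansen. Product-form estimators: exploiting independence to scale up Monte Carlo. *Statistics and Computing*, 2022.

C. T. Li and A. El Gamal. Distributed simulation of continuous random variables. *IEEE Transactions on Information Theory*, 2017.

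X. Lu and B. Van Roy. Ensemble sampling. *NeurIPS*, 2017.

P. Mykland, L. Tierney, and B. Yu. Regeneration in Markov chain samplers. *Journal of the American Statistical Association*, 1995.

I. Osband, B. Van Roy, and Z. Wen. Generalization and exploration via randomized value functions. *ICML*, 2016.

C. Qin, Z. Wen, X. Lu, and B. Van Roy. An analysis of ensemble sampling. *NeurIPS*, 2022.

Z. Xu, I. Yan, and S. A. Murphy. An adaptation of RLSVI with explicit action sampling probabilities. Manuscript.

## A Further Discussions on the ASP Distance

**The quantifier in $N_h(\delta)$.** XYM describe this quantity in words using any state sequence, but their formula has an existential quantifier. We follow the words, because (1) fails under the existential reading. To see this, take $n=0$ and $\phi(s,a)=sa$, with $s\in\{\pm1\}$ and $a\in\{0,1\}$. Every $\theta$ plays only zeros after the first step along some state sequence, so the existential count is at most 2. Yet (5) holds for this instance.

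**Off-policy evaluation.** Let $P$ be the trajectory law of RLSVI and $\hat P_Z$ that of RLSVI-SP given its seed. Suppose a target policy has trajectory law at most $C_0P$. Given $Z$, the one-episode importance sampling estimator with denominators $\hat p_h$ is biased only by the trajectories outside the support $E_Z$ of $\hat P_Z$. Its absolute bias is at most

$$HC_0\,P(E_Z^c)\le -HC_0\log P(E_Z)\le HC_0\,\mathrm{KL}(\hat P_Z\|P).$$

By the chain rule, Theorem 1(c) bounds the expectation of this divergence.

## B Proofs

### B.1 Proof of Proposition 1

Fix one coordinate, drop its index, and let $\mathsf n$ be the standard normal density. Given $u$, the variable $v$ has density $\mathsf n(v)e^{\bar uv-\bar u^2/2}$. We have

$$\bar uv-\big(\bar uv_++(1-\bar u)v_-\big)=-v_-.$$

With $0^0=1$, the joint density of $(x,c,\nu)$ given $u$ is therefore

$$\Big[\mathbb 1\{\lfloor u\rfloor=c\}\,e^{-\bar u^2/2}\,\bar u^{\nu_+}(1-\bar u)^{\nu_-}\Big]\Big[\mathsf n(v)\,e^{-v_-}\frac{v_+^{\nu_+}v_-^{\nu_-}}{|\nu|!}\Big].\tag{6}$$

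The first factor depends only on $(u,c,\nu)$ and the second only on $(x,c,\nu)$. The component of $\Sigma_h^{-1/2}\theta_h$ orthogonal to $L_h$ is independent of $(\theta_{h+1},x,W_h)$. Hence the density of $Y_h$ given $\theta_{h+1}$ has the form $f_h(\theta_{h+1},w_h)g_h(w_h,\theta_h)$, and a labelled particle has density

$$g_H(\theta_H)\prod_{t<H}f_t(\theta_{t+1},w_t)\,g_t(w_t,\theta_t).$$

For fixed $w_{h-1}$, this is a function of $(Y_t)_{t<h}$ times a function of $(Y_t)_{t\ge h}$. This proves the first claim.

By (6), $\mathbb P(|\nu|=t\mid u)\le\mathbb E|\xi|^t/t!$ for a standard normal $\xi$. Thus

$$\mathbb E[e^{|\nu|}\mid u]\le\mathbb Ee^{e|\xi|}\le2e^{e^2/2}\le e^5.$$

Multiplying over at most $k$ conditionally independent coordinates proves the second claim. □

### B.2 Proof of Theorem 1

**Hidden indices.** Given $Z$, let $J_1$ be uniform on $[M]$, and let $J_{h+1}$ be uniform on $\{m:W_h^m=W_h^{J_h}\}$. Consider the agent that plays $A_h=a(\theta_h^{J_h},S_h)$.

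The environment depends on the indices only through the actions. By Bayes' rule and induction, the weights of Algorithm 1 at the start of step $h$ are $\mathbb P(J_h=m\mid Z,\tau_h)$. So $\hat p_h=\mathbb P(A_h=\cdot\mid Z,\tau_h)$, and this agent has the same joint law of seed and trajectory as RLSVI-SP.

The same argument with $J_{h+1}=J_h$ shows that RLSVI-IS is equivalent to following one uniformly chosen particle. In particular, both samplers have $M$ states.

**Part (a).** A uniformly chosen particle is an RLSVI draw, so RLSVI-IS is faithful.

Given $Z$, draw independent permutations $\psi_1,\dots,\psi_{H-1}$ of $[M]$, with $\psi_h$ uniform among those that preserve the labels $W_h^m$. Define

$$j_1(m)=m,\qquad j_{h+1}(m)=\psi_h(j_h(m)),\qquad\tilde Y_h^m=Y_h^{j_h(m)},$$

and let $\tilde Z=(\tilde Y_h^m)_{h,m}$.

Condition on $(Y_t^m)_{t<h,\,m\le M}$ and $\psi_1,\dots,\psi_{h-1}$. The permutation $j_h$ is then fixed. By Proposition 1, the variables $\tilde Y_h^m$ are independent, with laws

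$$Q_h(\cdot\mid W_{h-1}^{j_h(m)})=Q_h(\cdot\mid W_{h-1}^{j_{h-1}(m)}).$$

The label on the right is that of $\tilde Y_{h-1}^m$. By induction on $h$, $\tilde Z$ consists of $M$ independent labelled RLSVI draws.

Now let $J$ be uniform on $[M]$ and independent of $(Z,\psi)$. Given $Z$, the sequence $J_h=j_h(J)$ is the hidden index chain. One trajectory is thus simultaneously a run of RLSVI-SP with seed $Z$ and a run of RLSVI-IS with seed $\tilde Z$. This proves (a). It also shows that each $J_h$ is uniform and independent of $Z$.

**Part (b).** In this coupling, the ASP of RLSVI-IS is

$$\tilde p_h=\mathbb P(A_h=\cdot\mid\tilde Z,\tau_h)=\mathbb P(A_h=\cdot\mid Z,\psi,\tau_h).$$

The second equality holds because the trajectory depends on $(Z,\psi)$ only through $\tilde Z$. Hence $\hat p_h=\mathbb E[\tilde p_h\mid Z,\tau_h]$, and Jensen's inequality gives $e_h^{\rm SP}\le e_h^{\rm IS}$.

To compute $e_h^{\rm IS}$, assume by symmetry that particle 1 is followed. Given $\tau_h$, it has the RLSVI law conditioned on consistency, by Bayes' rule (this is Proposition 1 of XYM). The other particles are independent of particle 1 and of $\tau_h$. So the number of consistent particles is $K\sim1+\mathrm{Bin}(M-1,q_h)$.

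Given $\tau_h$ and the set of consistent particles, their greedy actions at $S_h$ are independent with law $p_h$. The conditional squared error is therefore $(1-\|p_h\|^2)/K$. The stated formula follows from

$$\mathbb E\frac1{1+\mathrm{Bin}(M-1,q)}=\int_0^1(1-q+qt)^{M-1}dt=\frac{1-(1-q)^M}{Mq}\le\min\Big(1,\frac1{Mq}\Big).\tag{7}$$

The law of $\tau_h$ is $q_h(\tau_h)$ times the product of the transition kernels. For each fixed action prefix $\vec a$, it follows that $\mathbb E[\mathbb 1\{A_{1:h-1}=\vec a\}/q_h]\le1$.

Take a set attaining $N_h(\delta)$. The sequence $A_{1:h}$ lies outside it with probability at most $\delta$, and its elements have at most $N_h(\delta)$ prefixes. Using the bound 1 in (7) outside the set and $1/(Mq_h)$ inside it gives $e_h^{\rm IS}\le\delta+N_h(\delta)/M$.

**Part (c), first inequality.** The entries of $\hat p_t-p_t$ sum to zero. Together with Pinsker's inequality, this gives

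$$\|\hat p_t-p_t\|^2\le\tfrac12\|\hat p_t-p_t\|_1^2\le\mathrm{KL}(\hat p_t\|p_t).$$

**Part (c), second inequality.** Write $W_t^*=W_t^{J_t}$, and let $I$ denote mutual information. A state transition gives no further information about $Z$, whether or not the past labels are known. By faithfulness and the chain rule,

$$\begin{aligned}\sum_{t\le h}\mathbb E\,\mathrm{KL}(\hat p_t\|p_t)=I(Z;\tau_h,A_h)&\le I(Z;\tau_h,A_h,W^*_{1:h})\\&=\sum_{t\le h}I(Z;A_t,W_t^*\mid\tau_t,W^*_{1:t-1}).\end{aligned}\tag{8}$$

Fix $t$. Let $\mathcal F$ be generated by $(Y_i^m)_{i<t,\,m\le M}$, $J_{1:t-1}$ and $\tau_t$. The label $w=W_{t-1}^*$, the class $\{m:W_{t-1}^m=w\}$ and its size $K$ are $\mathcal F$-measurable.

The indices $J_{1:t-1}$ and the history $\tau_t$ depend only on the earlier layers and on independent randomness. So, by Proposition 1, the variables $Y_t^m$ in this class are independent with law $Q_t(\cdot\mid w)$ given $\mathcal F$.

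Let $\gamma$ be the law of $(a(\theta,S_t),w')$ when $(\theta,w')\sim Q_t(\cdot\mid w)$. Let $\hat\gamma$ be its empirical version over the class. The pair $(A_t,W_t^*)$ has law $\hat\gamma$ given $(Z,\tau_t,W^*_{1:t-1})$, and law $\gamma$ given $(\tau_t,W^*_{1:t-1})$. The $t$-th term in (8) is therefore $\mathbb E\,\mathrm{KL}(\hat\gamma\|\gamma)$.

For an atom $y$ of $\gamma$, size-biasing the binomial distribution and applying Jensen's inequality give

$$\mathbb E\Big[\hat\gamma(y)\log\frac{\hat\gamma(y)}{\gamma(y)}\,\Big|\,\mathcal F\Big]=\gamma(y)\,\mathbb E\Big[\log\frac{1+\mathrm{Bin}(K-1,\gamma(y))}{K\gamma(y)}\,\Big|\,\mathcal F\Big]\le\gamma(y)\log\Big(1+\frac1{K\gamma(y)}\Big).$$

The function $x\mapsto x\log(1+1/(Kx))$ is concave. Also, $\sum_a\gamma(a,w')=\pi_t(w'\mid w)$, whatever $S_t$ is. Hence

$$\mathbb E[\mathrm{KL}(\hat\gamma\|\gamma)\mid\mathcal F]\le\sum_{w'}\pi_t(w'\mid w)\log\Big(1+\frac{|\mathcal A|}{K\pi_t(w'\mid w)}\Big).$$

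For $t>1$, the index $J_{t-1}$ is uniform and independent of $Z$. Given $W^*_{t-1}=w$, we therefore have $K\sim1+\mathrm{Bin}(M-1,\mathbb P(W_{t-1}=w))$. This also holds for $t=1$, where $K=M$. By (7),

$$\mathbb E[1/K\mid W^*_{t-1}=w]\le\frac1{M\,\mathbb P(W_{t-1}=w)}.$$

Applying Jensen's inequality in $1/K$ and averaging over $w$ proves the second inequality.

**Part (c), third inequality.** For a label $w=(c,\nu)$ at step $t$, put

$$\ell_t(w)=\frac{\|c-\mathbb Eu\|^2}{(1+\rho)^2}+\|\nu\|_1,$$

with $\ell_t=0$ for an empty label. We have $\|c-\mathbb Eu\|\le\|U_t-\mathbb EU_t\|+\sqrt k$. By convexity of $x\mapsto e^{x^2}$,

$$\mathbb E\exp\frac{\|c-\mathbb Eu\|^2}{(1+\rho)^2}\le\frac\rho{1+\rho}\,\mathbb E\exp\frac{\|U_t-\mathbb EU_t\|^2}{\rho^2}+\frac{e^k}{1+\rho}\le e^k,$$

where the first term is absent if $\rho=0$. Since $c$ is a function of $\theta_{t+1}$, Proposition 1 gives $\mathbb Ee^{\ell_t(W_t)}\le e^{6k}$. Thus $\mathbb P(W_t=w)\le e^{6k-\ell_t(w)}$. A joint probability is at most the geometric mean of its two marginals, so

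$$\pi_t(w,w')\le\exp\big(6k-\tfrac12\ell_{t-1}(w)-\tfrac12\ell_t(w')\big).$$

For $0<\beta\le1$, comparing sums with integrals in each coordinate gives

$$\sum_we^{-\beta\ell_t(w)}\le\Big[\big(1+(1+\rho)\sqrt{\pi/\beta}\big)(1+2/\beta)\Big]^k\le\big[9(1+\rho)\beta^{-3/2}\big]^k.$$

Let $\alpha=k/(6k+\log M)\le1/6$. We use $\log(1+x)\le x^{1-\alpha}/(1-\alpha)$ and then the last two displays with $\beta=\alpha/2$:

$$\begin{aligned}\mathbb E\log\Big(1+\frac{|\mathcal A|}{M\pi_t}\Big)&\le\frac65\,\frac{|\mathcal A|}M\,M^\alpha\sum_{w,w'}\pi_t(w,w')^\alpha\\&\le\frac65\,\frac{|\mathcal A|}M\,M^\alpha e^{6k\alpha}\big[9(1+\rho)(2/\alpha)^{3/2}\big]^{2k}.\end{aligned}$$

Finally, $M^\alpha e^{6k\alpha}=e^k$ and $9\cdot2^{3/2}\sqrt{6e/5}<50$. □

### B.3 Proof of Proposition 2

Since $\sigma^{-2}\Sigma_h^{1/2}X_h^\top X_h\Sigma_h^{1/2}\preceq I$, the linear map from the regression targets to $U_h$ has norm at most $1/\sigma$. Under clipping, each target is within $H$ of its mean. So $\|U_h-\mathbb EU_h\|\le H\sqrt n/\sigma$, which proves the first claim.

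For the second, run (2) with two noise arrays $\xi$ and $\xi'$. Let $\Delta_h=\max_{j,a}|\langle\phi(s_{j,h},a),\theta_h-\theta_h'\rangle|$. Then

$$\Delta_h\le\kappa\Delta_{h+1}+\lambda^{-1/2}\|\xi_h-\xi_h'\|,\qquad\|U_h-U_h'\|\le\sqrt n\,\Delta_{h+1}/\sigma.$$

Thus $U_h$ is $L$-Lipschitz in $\xi$, with $L=\max(1,\kappa)^H\sqrt{nH/\lambda}/\sigma$. If $n=0$ it is constant, so assume $L>0$.

Gaussian concentration states that $\mathbb Ee^{F-\mathbb EF}\le e^{L^2/2}$ for every $L$-Lipschitz function $F$ of a standard normal vector. Hence $\mathbb Ee^{\langle g,U_h-\mathbb EU_h\rangle}\le e^{L^2\|g\|^2/2}$ for all $g$. Averaging over $g\sim\mathcal N(0,I/(2L^2))$ on $L_h$ yields

$$\mathbb E\exp\big(\|U_h-\mathbb EU_h\|^2/(4L^2)\big)\le2^{k/2}.$$

So $\rho\le2L$. For a one-hot feature logged $n'$ times at step $h$, the norm in the definition of $\kappa$ is $n'/(n'+\lambda\sigma^2)\le1$. □

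### B.4 Proofs of Theorem 2 and Corollary 1

We first show that a dataset can make RLSVI perform a prescribed computation.

**Lemma 1.** *For $2\le h\le H$, let each coordinate of $F_h:\mathbb R^d\to\mathbb R^d$ be a sum of two terms of the form $\pm\langle v,z\rangle_+$. Let $G$ be a positive integer with $G\ge4\|v\|$ for all these vectors. Take $\sigma=1$, $\lambda=2$ and $\mathcal A=\{0,1\}$. There are a zero-reward MDP with $\|\phi\|\le1$ and a dataset of $2d(H-1)G^2$ episodes such that $z_h=2\theta_h$ satisfies*

$$z_h=F_h(z_{h+1})+\xi_h,\qquad U_h=F_h(z_{h+1})\qquad(2\le h\le H).$$

*If $H\ge3$, then $k=d$.*

*Proof.* Set $\phi(s,0)=0$ everywhere, and give the initial state zero features. For each term $\epsilon\langle v,z\rangle_+$ in coordinate $l$ of $F_h$, create a separate deterministic path of states that can be entered from the initial state. Writing $\mathbf e_l$ for the $l$-th unit vector, give the path zero features except at two steps:

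- At step $h$, $\phi(s,1)=\epsilon\mathbf e_l/G$.
- At step $h+1$, $\phi(s,1)=4v/G$.

Log this path $G^2$ times, with action 1 at step $h$ and action 0 at all other steps. It contributes nonzero rows only to $X_h$. Hence $X_h^\top X_h=2I$ and $\Sigma_h=I/4$. Its contribution to coordinate $l$ of $U_h=2\mu_h$ is

$$2\cdot\tfrac14\cdot G^2\cdot\frac\epsilon G\,\Big\langle\frac{4v}G,\theta_{h+1}\Big\rangle_+=\epsilon\langle v,z_{h+1}\rangle_+.$$

The paths have distinct states, so $L_h=\mathbb R^d$ for $2\le h<H$. □

We add a *test branch* to this MDP. The initial state enters it with probability $1/2$, regardless of the action. Within the branch, the next state is determined by the current state and action. A test state whose feature $\phi(s,1)$ is a positive multiple of $v$ makes RLSVI play $\mathbb 1\{\langle v,z_h\rangle>0\}$.

**The instance for Theorem 2.** Let $g=2^{b+9}\sqrt m$. Take $F_h=0$ for $h\ge2m+2$, $F_{2m+1}(z)=gz$, and $F_h(z)=z$ for $2\le h\le2m$. These maps are allowed because $x=x_+-(-x)_+$.

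Put $\zeta=z_{2m+2}$, a standard normal vector. For $2\le h\le2m+1$, the vector $z_h$ is $g\zeta$ plus independent isotropic Gaussian noise of variance at most $2m$. The coordinates of each $U_h$ are independent centered Gaussians of variance at most $2g^2$. Hence $\rho\le\sqrt8\,g\le2^{b+11}\sqrt m$.

Split the first $2q$ coordinates into $q$ planes. The angle of $\zeta$ in each plane is uniform on $[0,2\pi)$. Given an interval with midpoint $t$ that contains this angle, the sign of the inner product with $(-\sin t,\cos t)$ tells which half contains it. So $b$ steps of binary search in each plane, applied to $\zeta$, would produce a uniform string $O\in\{0,1\}^m$.

The test branch runs these searches at steps $2,\dots,m+1$, using the actions as answers. It then resets to a fixed state and repeats the searches at steps $m+2,\dots,2m+1$. Call the two action strings $T$ and $T'$. From now on, condition on entering the test branch, an event independent of $Z$.

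**Entropy bounds.** At a fixed midpoint, noise changes the answer only if $g|\zeta'|\le|\eta|$. Here $\zeta'$ is standard normal, and $\eta$ is an independent centered Gaussian of variance at most $2m$. This has probability at most $(2/\pi)\sqrt{2m}/g\le\sqrt m/g$.

A search has fewer than $2^b$ possible midpoints, each attached to one step. It therefore differs from its noiseless version with probability at most $1/512$.

Let $\mathsf H$ be entropy in bits and $\mathsf h$ the binary entropy function. Apply Fano's inequality in each plane. Since $\mathsf h(1/256)+b/256\le b/20$,

$$\mathsf H(T\mid T')\le m/20,\qquad\mathsf H(T)\ge m-\mathsf H(O\mid T)\ge19m/20.$$

These bounds hold for every faithful sampler. If it has $M$ states, then $T$ and $T'$ are independent given $(Z,J_{m+2})$. Therefore

$$\mathsf H(T\mid Z)=I(T;T'\mid Z)+\mathsf H(T\mid T',Z)\le\log_2M+m/20\le11m/20.$$

**From entropy to distance.** Identify $p_h$ and $\hat p_h$ with their probabilities of action 1, and let sums run over $2\le h\le m+1$. The chain rule gives $\sum\mathbb E\mathsf h(p_h)=\mathsf H(T)$ and $\sum\mathbb E\mathsf h(\hat p_h)=\mathsf H(T\mid Z)$.

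We use the standard bounds $4x(1-x)\le\mathsf h(x)\le1-2(x-\frac12)^2$. Since $\mathbb E[\hat p_h\mid\tau_h]=p_h$,

$$\sum\mathbb E(\hat p_h-p_h)^2=\sum\mathbb E\,p_h(1-p_h)-\sum\mathbb E\,\hat p_h(1-\hat p_h)\ge\Big(\frac m4-\frac m{40}\Big)-\frac{11m}{80}=\frac{7m}{80}.$$

The squared Euclidean distance is twice this scalar squared error, and the branch has probability $1/2$. Hence $\sum_he_h\ge7m/80\ge m/12$. □

**Proof of Corollary 1.** The upper bound follows from (4) and from Theorem 1(b) with $N_h(0)\le2^h$.

For the lower bound, set

$$H_0=\lfloor H/2\rfloor-1,\qquad q=\min(\lfloor d/2\rfloor,H_0),\qquad b=\min\big(\lfloor\tfrac14\log_2R\rfloor,\lfloor H_0/q\rfloor\big).$$

If $R\ge\max(d,2^{88})$, then $2^{b+11}\sqrt{qb}\le2^{11}R^{3/8}R^{1/2}\le R$. Also, $m=qb$ is at most $H_0$ and at least a constant times $\min\{H,d\log R\}$. Theorem 2 gives $M^*>2^{m/2}$. □

### B.5 Proof of Theorem 3

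Let $f:\{0,1\}^m\to\{0,1\}^{m'}$ be polynomial-time computable. We show that a sampler as in the theorem can be used to invert $f$.

Take a polynomial-size layered circuit of NAND and copy gates that computes $(f(x),x)$ and then copies it for $m+m'$ further layers. Let $d-1$ be its width. Choose $H$ so that the input layer is step $H-2$ and the last layer is step 2. Put $D=dH$ and $B=100D^3$.

**Simulating the circuit.** For a linear form $y$ in a vector $z$ with coordinates $z^1,\dots,z^d$, define $\operatorname{sat}(y)=y_+-(y-z^d)_+$. Apply Lemma 1 with the following maps, setting unused coordinates to zero.

- $F_H=0$. Write $\zeta=z_H$.
- $F_{H-1}$ has coordinate $d$ equal to $B|z^d|$, and coordinate $l\le m$ equal to $3BD^2z^l$.
- For $h\le H-2$, coordinate $d$ of $F_h$ is $z^d$.
- Input wire $l$ is $\operatorname{sat}(z^l)$.
- A NAND gate on wires $a,b$ is $\operatorname{sat}(6z^d-4z^a-4z^b)$, and a copy of wire $a$ is $\operatorname{sat}(4z^a-2z^d)$.

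With probability $1-o(1)$ as $m\to\infty$, every noise coordinate has absolute value at most $D$, and $|\zeta^l|\ge1/D$ for all $l$. Work on this event. Let $\Lambda=B|\zeta^d|$, so that $100HD\le\Lambda\le BD$, and let $x_l=\mathbb 1\{\zeta^l>0\}$.

Coordinate $d$ stays within $\Lambda/100$ of $\Lambda$ at steps $2,\dots,H-1$. For $l\le m$, the value $z_{H-1}^l$ has the sign of $\zeta^l$ and magnitude at least $2\Lambda$. So input wire $l$ is within $\Lambda/50$ of $\Lambda x_l$.

Suppose each input of a gate is within $\Lambda/50$ of $\Lambda$ times its bit. The argument of $\operatorname{sat}$ is then at least $1.78\Lambda$ if the correct output is 1, and at most $-1.78\Lambda$ otherwise. So $\operatorname{sat}$ returns $z^d$ or 0 accordingly, and after adding noise the output has the same accuracy as the inputs. By induction, every wire is correct.

The test branch reads wire $a$ with the feature $(2\mathbf e_a-\mathbf e_d)/3$. It reads $f(x)$ first and then $x$. Let $P$ be the law of the first $1+m'+m$ actions of RLSVI on this branch. Then $P$ is within $o(1)$ in total variation of the law $P^\circ$ of $(0,f(x),x)$ for uniform $x$.

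**Size of the instance.** The instance has polynomial size and rational entries. Since $|\operatorname{sat}(y)|\le|z^d|$, we have $\|U_h\|\le B'\|\xi\|$ for a polynomial $B'$, where $\xi\in\mathbb R^D$ is the full noise array. Thus $\|U_h-\mathbb EU_h\|^2\le2B'^2(\|\xi\|^2+D)$. The chi-square moment generating function then gives $\rho\le\sqrt{8D}\,B'$, which is polynomial.

**Inversion.** Run the sampler with $\varepsilon=1/(100H)$. Let $\hat P_Z$ be its law of these actions on the test branch, given $Z$. Identify ASPs with probabilities of action 1, so that $\sum_h\mathbb E[(\hat p_h-p_h)^2\mid\text{test}]\le\varepsilon$. Coupling the actions step by step and applying Cauchy–Schwarz gives

$$\mathbb E\,\mathrm{TV}(\hat P_Z,P)\le\sum_h\mathbb E\big[|\hat p_h-p_h|\,\big|\,\text{test}\big]\le\sqrt{H\varepsilon}=\frac1{10}.$$

Given $y=f(x)$ for uniform $x$, draw a fresh seed $Z$. Present the sampler with the test history whose actions are $(0,y)$, and let it draw the next $m$ actions $x'$.

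Given $Z$, the law of $(0,y,x')$ differs from $\hat P_Z$ only in the marginal of the prefix. It is therefore within $2\,\mathrm{TV}(\hat P_Z,P^\circ)$ of $P^\circ$. Hence $f(x')=y$ with probability at least $4/5-o(1)$. The procedure runs in polynomial time, so $f$ is not one-way. □
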